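\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Roman{claim}}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{A width dichotomy for modular arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which bivariate polynomials of bounded degree modulo a large prime $p$ can be computed by a narrow two-layer network with quadratic activation. We show that (i) the least width that classifies modular addition perfectly is $2$; (ii) every polynomial $F(f_1(n)+f_2(m))$ or $F(f_1(n)f_2(m))$ is classified perfectly at a width independent of $p$, even if $F$ is not invertible; (iii) every other polynomial requires width $\Omega(p^{1/6})$, with no assumption on the weights or the margin; and (iv) a network of width $N\le p$ can remove a fraction $\Theta(N/p)$ of the MSE loss in the first case, but only $O(1/p+N^2/p^2)$ in the second. This gives a converse to Gromov's analytic solution, and separates the tasks that grok easily in his experiments from the two that do not.
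\end{abstract}

\section{Introduction and overview of literature}

Networks trained on modular arithmetic often generalize long after they have fitted the training set \cite{power}. Whether this happens depends strongly on the function being learnt. We begin by recalling what is known about the networks that represent such functions.

In \cite{gromov}, Gromov studied a two-layer network with one-hot inputs and quadratic activation. Three of his findings concern us:
\begin{itemize}
\item Cosine weights with random phases solve $n+m$, and more generally $f_1(n)+f_2(m)$, modulo $p$, with an error that vanishes as the width grows.
\item The construction extends to $F(f_1(n)+f_2(m))$ for invertible $F$. If $F$ is $b$-to-one, its accuracy falls to about $1/b$.
\item In experiments $n^2+nm+m^2$ is much harder to learn, and $n^3+nm^2+m$ is not learnt at all.
\end{itemize}
He asked for a rigorous notion of complexity that distinguishes such tasks.

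In later work \cite{doshi}, the construction was extended to multiplication and to sums of many terms. It was hypothesized there, on experimental grounds, that additive or multiplicative structure divides the learnable polynomials from the others.

For addition itself much more is known. The maximum-margin quadratic networks of width at least $4(p-1)$ were described in \cite{morwani}. The ``pizza'' algorithm of \cite{zhong} reads the sum from the midpoint of two points on a circle, and solutions with $O(\log p)$ frequencies were studied in \cite{mccracken}. With sine activation two neurons suffice \cite{huang}.

On the negative side, \cite{huang} gives a ReLU width bound that grows with the number of summands. In \cite{kam}, representability was characterized for a holomorphic network in which each input is encoded by one complex number. There even $nm$ cannot be represented, so the obstruction differs from the one seen with one-hot inputs. We know of no earlier bound showing that perfect accuracy on a fixed polynomial requires width $p^{\Omega(1)}$ in the model of \cite{gromov}.

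Finally, our methods have two sources. One is Forster's lower bound on sign rank \cite{forster}. It does not apply directly, because a narrow network for a task with $p$ labels need not give a narrow network for a two-coloring of those labels: we will see that $nm$ has bounded width, although the matrix $e^{2\pi i nm/p}$ has orthogonal rows. The other source is the theory of expanding polynomials, where the additive and multiplicative forms are the exceptions found by Elekes and R\'onyai \cite{er} over $\R$ and by Tao \cite{tao} over finite fields.

\section{Set up and overview of results}

We use the network of \cite{gromov}, with the normalization absorbed into the weights. Write the $k$-th row of the first layer as a pair of functions $u_k,v_k:\Z_p\to\R$. The outputs on the input $(n,m)$ are
\begin{equation}\label{eq:net}
h_q(n,m)=\sum_{k=1}^N W_{qk}\,\bigl(u_k(n)+v_k(m)\bigr)^2,\qquad q\in\Z_p .
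\end{equation}
All weights are arbitrary real numbers. One neuron can produce a constant, and two can produce any product $u(n)v(m)$, since $4uv=(u+v)^2-(u-v)^2$.

Given a task $f:\Z_p^2\to\Z_p$, an input is \emph{classified correctly} if $h_{f(n,m)}(n,m)$ is strictly larger than every other output. Let $N(f)$ be the least width at which all $p^2$ inputs can be classified correctly. The MSE loss is
\[
\mathcal L=\frac1{p^2}\sum_{n,m,q}\bigl(h_q(n,m)-\delta(f(n,m)-q)\bigr)^2 ,
\]
where $\delta$ is the indicator of $0\in\Z_p$. The zero network has $\mathcal L=1$, so the fraction of the loss that a network removes is
\begin{equation}\label{eq:gain}
1-\mathcal L=\frac1{p^2}\sum_{n,m}\Bigl(2h_{f(n,m)}(n,m)-|h(n,m)|^2\Bigr).
\end{equation}
Let $\Gamma_N(f)$ be its supremum over networks of width $N$. The constant output $h_q=1/p$ shows that $\Gamma_N(f)\ge 1/p$.

For prime $p$, call a polynomial $f\in\F_p[n,m]$ \emph{separable} if
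\[
f=F\bigl(f_1(n)+f_2(m)\bigr)\qquad\text{or}\qquad f=F\bigl(f_1(n)f_2(m)\bigr)
\]
for univariate polynomials $F,f_1,f_2$ over $\F_p$.

\begin{theorem}
For every $d$ there are $c,C>0$ such that the following holds for all primes $p\ge C$, all nonconstant $f\in\F_p[n,m]$ of degree at most $d$, and all $1\le N\le p$.
\begin{enumerate}
\item[(a)] If $f$ is separable, then
\[
N(f)\le 4d+2,\qquad c\,\frac Np\le\Gamma_N(f)\le d\,\frac Np .
\]
\item[(b)] If $f$ is not separable, then
\[
c\,p^{1/6}\le N(f)\le 2p+1,\qquad \frac1p\le\Gamma_N(f)\le C\Bigl(\frac1p+\frac{N^2}{p^2}\Bigr).
\]
Moreover, every network of width $N\le cp^{1/6}$ misclassifies at least $cp^2/N^2$ inputs.
\end{enumerate}
\end{theorem}

Thus the width of a polynomial task is either bounded or at least a fixed power of $p$. Part (a) is proved in Section 3 by writing down weights. Part (b), the main result, is proved in Section 4 for a larger class of models. It uses a mixing estimate whose proof occupies the two Appendices.

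Below, $c$, $C$ and implied constants depend only on $d$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\E$ for a uniform average.

\section{Separable tasks: analytic expressions for the weights}

\subsection{Modular addition}

\begin{claim}\label{cl:add}
For every integer $p\ge2$, addition modulo $p$ has $N(f)=2$. Put $\alpha_n=2\pi(n+\frac14)/p$, $\beta_m=2\pi m/p$ and $t_q=\cos\alpha_q$. A solution is
\[
(u_1,u_2)=(\cos\alpha_n,\sin\alpha_n),\quad (v_1,v_2)=(\cos\beta_m,\sin\beta_m),\quad
(W_{q1},W_{q2})=\frac{(1+t_q,\,1-t_q)}{\sqrt{2+2t_q^2}} .
\]
\end{claim}

The first layer is that of the pizza algorithm \cite{zhong}. The shift by $\frac14$ ensures that squaring the two coordinates loses no information about the sum.

\begin{proof}
By the sum-to-product formulas, the vector of hidden activations is
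\[
\bigl(1+\cos(\alpha_n-\beta_m)\bigr)\,\bigl(1+t_{n+m},\,1-t_{n+m}\bigr).
\]
The prefactor is positive because $n-m+\frac14\notin\frac p2+p\Z$. The $t_q$ are distinct for distinct $q\in\Z_p$ because $q+q'+\frac12\notin p\Z$. So the rows of $W$ are distinct unit vectors, and the activation vector is a positive multiple of row $n+m$. By Cauchy--Schwarz, that row gives the unique largest output.

With one neuron, $h_q=W_{q1}z$ with $z\ge0$, so at most one label is ever predicted.
\end{proof}

\subsection{General separable functions}

\begin{claim}\label{cl:sep}
Let $g_1,g_2:\Z_p\to\Z_M$ be arbitrary and let $\Phi:\Z_M\to\Z_p$ be at most $b$-to-one. Then $\Phi(g_1(n)+g_2(m))$ is classified perfectly at width $4b+1$. Furthermore, part (a) of the Theorem holds.
\end{claim}

\begin{proof}
\emph{Accuracy.} Define $\alpha_s,\beta_s,t_s$ as in Claim \ref{cl:add}, with modulus $M$. Put $\alpha=\alpha_{g_1(n)}$, $\beta=\beta_{g_2(m)}$ and $s=g_1(n)+g_2(m)$. We have
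\[
(\cos j\alpha+\cos j\beta)^2+(\sin j\alpha-\sin j\beta)^2=2+2\cos j(\alpha+\beta).
\]
Take these two neurons for each $1\le j\le 2b$, and one constant neuron. They span all polynomials of degree at most $2b$ in $t_s=\cos(\alpha+\beta)$. As in the classical construction of neighborly polytopes, choose
\[
h_q=-\prod_{s'\in\Phi^{-1}(q)}(t_s-t_{s'})^2 ,
\]
where an empty product is $1$. This is zero for $q=\Phi(s)$ and negative for all other $q$.

Now let $f$ be separable and nonconstant. Then $F,f_1,f_2$ have degree at most $d$, and $F$ is at most $d$-to-one. In the additive case take $M=p$, $g_i=f_i$, $\Phi=F$ and $\Omega=\F_p^2$. In the multiplicative case take $M=p-1$, let $g_i$ be the discrete logarithm of $f_i$ to a primitive root $\zeta$ (arbitrary where $f_i=0$), and put $\Phi(s)=F(\zeta^s)$. The construction is then correct on the product set $\Omega=\{f_1(n)f_2(m)\neq0\}$. One more neuron, $(\mathbf 1_{f_1(n)=0}+\mathbf 1_{f_2(m)=0})^2$, joined to the label $F(0)$ by a large weight, handles the other inputs. Hence $N(f)\le4d+2$.

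\emph{Loss.} For large $p$ we have $|\Omega|\ge p^2/2$. One of $f_1,f_2$ is nonconstant, so $s$ takes each value at most $dp$ times on $\Omega$. For $k\in\Z_M$ define $\varphi^k:\Z_M\to\mathbb C^p$ by
\[
\varphi^k_q(s)=\frac1M\sum_{s'\in\Phi^{-1}(q)}e^{2\pi ik(s-s')/M}.
\]
These functions are mutually orthogonal, and their sum is the one-hot vector of $\Phi(s)$. Therefore $\sum_{k,s}|\varphi^k(s)|^2=M$. Let $S$ be a uniformly random set of $\lfloor N/8\rfloor$ frequencies, let $\theta=|S|/M$, and put
\[
h=\frac1{2d}\,\mathbf 1_\Omega\,\mathrm{Re}\sum_{k\in S}\varphi^k(s).
\]
Each frequency needs four products $u(n)v(m)$, so the width is at most $N$. The expectation of \eqref{eq:gain} is at least
\[
\frac\theta d\cdot\frac{|\Omega|}{p^2}-\frac1{4d^2}\cdot\frac{dp\cdot\theta M}{p^2}\ \ge\ \frac{\theta}{4d}.
\]
This gives $\Gamma_N\ge cN/p$ for $N\ge8$. For $N<8$ use $\Gamma_N\ge1/p$.

Conversely, let $\Pi$ be the orthogonal projection onto the column space of $W$. An input with label $q$ contributes at most $\Pi_{qq}$ to the sum in \eqref{eq:gain}. Each label occurs at most $dp$ times and $\tr\Pi\le N$, so $\Gamma_N\le dN/p$.
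\end{proof}

For an arbitrary task, regard the labels as integers $0,\dots,p-1$ and take $h_q=2qf(n,m)-q^2$. Its unique maximum is at $q=f(n,m)$. Since $f(n,m)=\sum_j\delta(n-j)f(j,m)$ is a sum of $p$ products, we always have $N(f)\le2p+1$.

\section{Non-separable tasks: lower bounds}

\subsection{General properties}

Say that the outputs $h_q$ have \emph{embedding dimension} at most $r$ if
\begin{equation}\label{eq:bil}
h_q(n,m)=x(n)^TB_q\,y(m)
\end{equation}
for some $x,y:\F_p\to\R^r$ and some $r\times r$ matrices $B_q$. The network \eqref{eq:net} has this form with $r=2N+1$: take the coordinates of $x$ to be $1,u_k,u_k^2$, and likewise for $y$. Similarly, a polynomial activation of degree $t$ gives $r\le tN+1$, and the sine activation gives $r\le2N+1$, even with biases. The bounds below hold for all of \eqref{eq:bil}.

In this Section $f$ is a non-separable polynomial of degree at most $d$, and $p\ge C$. In particular $f$ involves both variables. Let $D$ be the set of $z$ for which both $f(z,\cdot)$ and $f(\cdot,z)$ are nonconstant. It omits at most $2d$ points. The level sets
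\[
L_q=\{(n,m)\in D^2:f(n,m)=q\}
\]
have at most $d$ points in each row and column.

\begin{lemma}[Mixing]\label{lem:mix}
There is a partition $\mathcal A$ of $\F_p$ into at most $C$ cells with the following property. For a function $x$ from $\F_p$ to a Euclidean space, put
\[
\Sigma_x=\E_n\,x(n)x(n)^T,\quad \tau_x=\tr\Sigma_x,\quad \kappa_x=\|\Sigma_x\|_F,\quad
\mu_x=\max_{A\in\mathcal A}\Bigl|\frac1p\sum_{n\in A}x(n)\Bigr| .
\]
Then any two such functions, of any dimensions, satisfy
\begin{equation}\label{eq:mix}
\E_q\Bigl|\frac1p\sum_{(n,m)\in L_q}x(n)\otimes y(m)\Bigr|^2
\le C\Bigl(\mu_x^2+\frac{\tau_x}{\sqrt p}\Bigr)\Bigl(\mu_y^2+\frac{\tau_y}{\sqrt p}\Bigr)+C\,\frac{\kappa_x\kappa_y}{\sqrt p}.
\end{equation}
\end{lemma}

The proof is in Appendix B. We will also use the elementary inequalities
\begin{equation}\label{eq:elem}
\mu_x^2\le\|\Sigma_x\|,\qquad \kappa_x^2\le\tau_x\|\Sigma_x\| .
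\end{equation}

\subsection{Accuracy}

\begin{claim}\label{cl:acc}
If $r\le cp^{1/6}$, then any outputs of the form \eqref{eq:bil} misclassify at least $cp^2/r^2$ inputs.
\end{claim}

The matrices $B_q$ may have very different scales, and rescaling them separately would change the predictions. We therefore normalize only the embeddings. We then show that many level sets have almost the same first and second moments, and that no bilinear form can separate two such level sets.

\begin{proof}
\emph{Step 1: normalization.} Let $A$ be the intersection of $D$ with the largest cell of $\mathcal A$. Then $|A|\ge c_0p$, where $c_0>0$ depends only on $d$. We may assume $r\le\min(|A|,\sqrt p)$. Perturb $x$ slightly so that any $r$ of the vectors $x(n)$, $n\in A$, are linearly independent, and do the same for $y$. Correct inputs remain correct.

Forster's theorem \cite[Theorem 4.1]{forster} states that for any finite family of at least $r$ vectors in $\R^r$, any $r$ of which are independent, there is an invertible $U$ such that the unit vectors $Ux/|Ux|$ have second moment matrix $I/r$. Apply it to $x$ and to $y$ on $A$. The linear maps can be absorbed into the $B_q$. The rescaling multiplies all outputs at a given input by the same positive number. So we may assume
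\begin{equation}\label{eq:iso}
|x(n)|=|y(m)|=1\quad(n,m\in A),\qquad \E_A\,xx^T=\E_A\,yy^T=I/r .
\end{equation}

\emph{Step 2: moments of the level sets.} Let $(X,Y)$ be either $(x,y)$ or $(x\otimes x,\,y\otimes y)$. In both cases $X$ is a unit vector and $\|\E_AXX^T\|\le1/r$. In the second case this holds because, for every matrix $B$,
\[
\E_A(x^TBx)^2\le\E_A|Bx|^2=\|B\|_F^2/r .
\]
The same is true of $Y$. Put $\bar X=\E_AX$ and $\bar Y=\E_AY$, and write
\begin{equation}\label{eq:split}
X\otimes Y-\bar X\otimes\bar Y=(X-\bar X)\otimes Y+\bar X\otimes(Y-\bar Y).
\end{equation}
Regard the four factors on the right as functions on $A$, extended by zero. The second moment matrix of each is dominated by that of $X$ or $Y$. So each has $\tau\le1$ and, by \eqref{eq:elem}, $\mu^2,\kappa^2\le1/r$. The two centered factors have $\mu=0$, since they are supported in one cell and sum to zero.

Let $L_q'=L_q\cap A^2$ and $\rho_q=|L_q'|/p$. Applying Lemma \ref{lem:mix} to both terms of \eqref{eq:split} gives
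\begin{equation}\label{eq:dev}
\E_q\ \rho_q^2\,\bigl|\E_{L_q'}X\otimes Y-\bar X\otimes\bar Y\bigr|^2\le\frac{C}{r\sqrt p},
\end{equation}
where empty level sets contribute zero. Call $q$ \emph{typical} if $\rho_q\ge c_0^2/2$ and, for both choices of $(X,Y)$,
\begin{equation}\label{eq:typ}
\bigl|\E_{L_q'}X\otimes Y-\bar X\otimes\bar Y\bigr|\le\frac1{4r^2}.
\end{equation}
Since $\rho_q\le d$ and $\E_q\rho_q\ge c_0^2$, at least a fraction $c_0^2/2d$ of all labels have $\rho_q\ge c_0^2/2$. By \eqref{eq:dev} and Markov's inequality, those among them that violate \eqref{eq:typ} make up a fraction $O(r^3/\sqrt p)$ of all labels. If $r\le cp^{1/6}$ with $c$ small, there are therefore at least $c_0^2p/4d$ typical labels.

\emph{Step 3: two typical labels cannot be separated.} Suppose that $q\ne q'$ are typical, and that the fraction of misclassified inputs is less than $1/4r^2$ in both $L'_q$ and $L'_{q'}$. Then $B_q\ne B_{q'}$. Put
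\[
B=\frac{B_q-B_{q'}}{\|B_q-B_{q'}\|_F},\qquad \lambda(n,m)=x(n)^TB\,y(m).
\]
By \eqref{eq:iso}, $|\lambda|\le1$ on $A^2$ and $\E_{A^2}\lambda^2=1/r^2$. The functions $\lambda$ and $\lambda^2$ are inner products of unit tensors with the two choices of $X\otimes Y$. Hence \eqref{eq:typ} gives
\[
\E_{A^2}\lambda\ge\E_{L'_q}\lambda-\frac1{4r^2},\qquad \E_{L'_q}\lambda^2\ge\frac3{4r^2}.
\]
At a correctly classified point of $L'_q$ we have $\lambda>0$, and so $\lambda\ge\lambda^2$. At any other point $\lambda\ge\lambda^2-2$. Consequently
\[
\E_{A^2}\lambda>\frac3{4r^2}-\frac2{4r^2}-\frac1{4r^2}=0 .
\]
The same argument for $q'$ and $-\lambda$ gives $\E_{A^2}\lambda<0$, a contradiction.

So every typical label, with at most one exception, has at least $c_0^2p/8r^2$ misclassified inputs. Summing over these labels proves the Claim.
\end{proof}

\subsection{Scaling of the loss}

\begin{claim}\label{cl:loss}
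For $1\le r\le p$, the supremum of $1-\mathcal L$ over outputs of the form \eqref{eq:bil} is $\Theta(1/p+r^2/p^2)$.
\end{claim}

\begin{proof}
The constant output attains $1/p$. One attains $r^2/p^2$ by encoding $r$ values of $n$ and of $m$ as one-hot vectors, sending all other values to zero, and storing the resulting $r\times r$ subtable in the $B_q$.

For the upper bound, each of the $O(p)$ inputs outside $D^2$ contributes at most $1/p^2$ to \eqref{eq:gain}. To treat the others, set $x$ and $y$ to zero outside $D$. Replace their coordinates by orthonormal bases of the spaces they span, so that $\Sigma_x$ and $\Sigma_y$ are identity matrices of size at most $r$. Then $\tau\le r$, $\kappa\le\sqrt r$ and $\mu\le1$ for both. With $R_q=p^{-2}\sum_{L_q}x(n)y(m)^T$, the contribution of $D^2$ to \eqref{eq:gain} is
\[
\sum_q\bigl(2\langle B_q,R_q\rangle-\|B_q\|_F^2\bigr)\le\sum_q\|R_q\|_F^2
\le\frac Cp\Bigl[\Bigl(1+\frac r{\sqrt p}\Bigr)^2+\frac r{\sqrt p}\Bigr],
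\]
by Lemma \ref{lem:mix}. This is $O(1/p+r^2/p^2)$.
\end{proof}

Taking $r=2N+1$ in Claims \ref{cl:acc} and \ref{cl:loss} completes the proof of the Theorem. (For $r>p$ the upper bound on $\Gamma_N$ is trivial.)

\begin{corollary}
The tasks $n^2+m^2$, $(n+m)^2$ and $nm$ have bounded $N(f)$. The tasks $n^2+nm+m^2$ and $n^3+nm^2+m$ have $N(f)=\Omega(p^{1/6})$.
\end{corollary}

\begin{proof}
The first three are separable. For separable $f$ with nonzero partial derivatives, $\partial_nf/\partial_mf$ is a rational function of $n$ times a rational function of $m$. For the last two tasks this ratio is $(2n+m)/(n+2m)$ and $(3n^2+m^2)/(2nm+1)$. When $p>3$, both fractions are reduced and have an irreducible denominator involving both variables.
\end{proof}

\section{Conclusions and discussions}

\subsection{Conclusions}

The least width needed for perfect accuracy divides the polynomials of bounded degree into two classes. The additive and multiplicative tasks of \cite{gromov,doshi}, with any outer polynomial, need a bounded number of neurons. All other polynomials need a power of $p$. For the latter, no embedding of dimension $r$ reduces the MSE loss by more, up to a constant factor, than the better of predicting a constant and memorizing an $r\times r$ subtable.

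\subsection{Discussions}

Our results concern representation as $p\to\infty$. They do not describe training, and we have not computed the constants, so they make no numerical prediction at $p=97$. The margins of the narrow solutions in Section 3 also shrink as $p$ grows.

We do not claim that the exponent $1/6$ is optimal. It comes from comparing the error $r^{-1/2}p^{-1/4}$ in \eqref{eq:dev} with the tolerance $r^{-2}$ in \eqref{eq:typ}. Claim \ref{cl:loss} is sharp in terms of embedding dimension. In terms of width, we have shown it to be sharp only for $N=O(\sqrt p)$.

The lower bounds do not cover ReLU, and the loss bound is false for it. Three ReLU neurons compute the indicator of $u(n)+v(m)=0$ for integer-valued $u,v$, and hence of any matching. Each $L_q$ is a union of $d$ matchings, so fitting the most frequent labels removes a fraction of order $N/p$ of the loss. Whether perfect accuracy needs polynomial width for ReLU is left open.

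\begin{thebibliography}{99}\small
\bibitem{arala} N.~Arala and S.~Chow. Incidence geometry and polynomial expansion over finite fields. arXiv:2408.02518, 2024.
\bibitem{bombieri} E.~Bombieri. On exponential sums in finite fields, II. \emph{Invent. Math.} 47:29--39, 1978.
\bibitem{deligne} P.~Deligne. La conjecture de Weil II. \emph{Publ. Math. IH\'ES} 52:137--252, 1980.
\bibitem{doshi} D.~Doshi, T.~He, A.~Das and A.~Gromov. Grokking modular polynomials. arXiv:2406.03495, 2024.
\bibitem{er} G.~Elekes and L.~R\'onyai. A combinatorial problem on polynomials and rational functions. \emph{J. Combin. Theory Ser. A} 89:1--20, 2000.
\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65:612--625, 2002.
\bibitem{gromov} A.~Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
\bibitem{huang} T.~Huang and Z.~Li. Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443, 2025.
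\bibitem{kam} C.-F.~Kam, X.~Cadet, M.~Bessafi and F.~Cadet. Algebraic representability as the limiting regime of grokking: an exactly solvable model with holomorphic activations. arXiv:2607.13749, 2026.
\bibitem{katz} N.~Katz. Sums of Betti numbers in arbitrary characteristic. \emph{Finite Fields Appl.} 7:29--44, 2001.
\bibitem{lw} S.~Lang and A.~Weil. Number of points of varieties in finite fields. \emph{Amer. J. Math.} 76:819--827, 1954.
\bibitem{mccracken} G.~McCracken et al. Uncovering a universal abstract algorithm for modular addition in neural networks. arXiv:2505.18266, 2025.
\bibitem{morwani} D.~Morwani, B.~Edelman, C.-A.~Oncescu, R.~Zhao and S.~Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. \emph{ICLR}, 2024.
\bibitem{power} A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin and V.~Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
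\bibitem{rsz} O.~Raz, M.~Sharir and F.~de Zeeuw. Polynomials vanishing on Cartesian products: the Elekes--Szab\'o theorem revisited. arXiv:1504.05012, 2015.
\bibitem{schinzel} A.~Schinzel. \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press, 2000.
\bibitem{tao} T.~Tao. Expanding polynomials over finite fields of large characteristic, and a regularity lemma for definable sets. \emph{Contrib. Discrete Math.} 10:22--98, 2015.
\bibitem{taoblog} T.~Tao. A spectral theory proof of the algebraic regularity lemma. Blog post, \emph{What's new}, 2013.
\bibitem{vinh} L.~A.~Vinh. The Szemer\'edi--Trotter type theorem and the sum-product estimate in finite fields. \emph{European J. Combin.} 32:1177--1181, 2011.
\bibitem{zhong} Z.~Zhong, Z.~Liu, M.~Tegmark and J.~Andreas. The clock and the pizza: two stories in mechanistic explanation of neural networks. \emph{NeurIPS}, 2023.
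\end{thebibliography}

\appendix

\section{Kernels that count points}

Lemma \ref{lem:mix} is a spectral incidence bound in the tradition of \cite{vinh,arala}, combined with a form of Tao's algebraic regularity lemma \cite{tao}. The statements in those papers do not give the exponent and generality that we need, so we include a proof from standard results. The material in the Appendices is auxiliary, and we claim no priority for it.

Let $Q=p^\nu$ range over the powers of $p$. A \emph{counting function} on $\A^s$ is a family of functions on the sets $\F_Q^s$ of the form
\[
\phi(z)=\sum_{i=1}^t c_i\,Q^{-e_i}\,\#V_{i,z}(\F_Q).
\]
Here $c_i\in\mathbb Q$, $e_i\in\Z$, and $V_{i,z}$ is the fiber over $z$ of an algebraic set $V_i\subset\A^s\times\A^{j_i}$ defined over $\F_p$. A condition $g\ne0$ can be encoded by a new variable $w$ with $wg=1$. The \emph{complexity} bounds $s,t,j_i,|e_i|$, the heights of the $c_i$, and the numbers and degrees of the equations. In this Appendix constants depend only on the complexity, unless stated otherwise.

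Call $\phi$ a \emph{density} if $\dim V_{i,z}\le e_i$ for all $i$ and all geometric points $z$. Counting functions and densities are both closed under sums, products, averaging over variables, and substitution of $\F_p$-points, with controlled complexity.

The Lang--Weil estimate \cite{lw} says that an algebraic set over $\F_Q$ of bounded complexity and dimension at most $e$ has $kQ^e+O(Q^{e-1/2})$ points, where $k=O(1)$ counts its $e$-dimensional geometric components defined over $\F_Q$. So every density satisfies
\[
\phi=\bar\phi+O(Q^{-1/2}),
\]
where the \emph{rounding} $\bar\phi$ takes values in a finite set of rationals determined by the complexity.

A \emph{kernel} is a counting function $T$ on $\A^s\times\A^s$. It acts on $L^2(\F_Q^s)$, with uniform probability measure, by $Tg(a)=\E_bT(a,b)g(b)$. Adjoints and compositions of kernels are kernels.

\begin{lemma}\label{lem:int}
If a counting function $\phi$ is not identically zero, then $\limsup_{\nu}\bigl(\sum_{z\in\F_Q^s}\phi(z)^2\bigr)^{1/\nu}$ is an integer power of $p$.
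\end{lemma}

\begin{proof}
Constants in this proof may depend on $\phi$ and $p$. Fix a prime $\ell\ne p$ and identify $\overline{\mathbb Q}_\ell$ with $\mathbb C$. We use the Grothendieck trace formula and Deligne's theorem \cite[3.3.1]{deligne}: if $\mathcal F$ is mixed of weights at most $w$, then $R^j\pi_!\mathcal F$ is mixed of weights at most $w+j$. Here a sheaf is mixed if it has a finite filtration whose quotients are pointwise pure of integer weight.

Apply these results to the projections $V_i\to\A^s$, treating $Q^{-e_i}$ as a Tate twist. We obtain a partition of $\A^s$ into finitely many smooth connected $\F_p$-varieties $Z$, on each of which
\[
\phi=\sum_i m_i\,t_{\mathcal F_i}.
\]
The $m_i$ are nonzero rationals. The $t_{\mathcal F_i}$ are the Frobenius trace functions of pairwise non-isomorphic irreducible lisse sheaves on $Z$, each pure of integer weight. The limsup in the Lemma is the maximum of those for the strata. So it suffices to treat one stratum on which the sum is nonempty.

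Let $e=\dim Z$, let $w$ be the largest weight that occurs, and let $i,j$ range over the sheaves of weight $w$. Purity gives $\overline{t_{\mathcal F_j}}=Q^wt_{\mathcal F_j^\vee}$, and the sheaves of lower weight contribute $O(Q^{(w-1)/2})$ to $\phi$. The trace formula and Deligne's bound on $H^k_c$ for $k<2e$ now give
\[
\sum_{z\in Z(\F_Q)}\phi(z)^2=Q^{w+e}\bigl(\xi_\nu+O(Q^{-1/2})\bigr),\qquad
\xi_\nu=\sum_{i,j}m_im_j\tr\bigl(\mathrm{Fr}^\nu\mid H^{2e}_c(Z_{\overline\F_p},\mathcal F_i\otimes\mathcal F_j^\vee)(e)\bigr).
\]
By Poincar\'e duality the last space is dual to $H^0(Z_{\overline\F_p},\mathcal F_i^\vee\otimes\mathcal F_j)$, whose Frobenius eigenvalues have modulus one. In characteristic zero a tensor product of irreducible representations is semisimple, so Frobenius acts semisimply on this space. The eigenvalue $1$ therefore has multiplicity $\dim\mathrm{Hom}(\mathcal F_i,\mathcal F_j)$, which is $1$ for $i=j$ and $0$ otherwise. Thus $\xi_\nu$ is bounded and has Ces\`aro mean $\sum_im_i^2>0$. The limsup for this stratum is $p^{w+e}$.
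\end{proof}

\begin{lemma}\label{lem:gap}
Let $J$ be a kernel with $\|J\|=O(Q^{-\eta})$ for some $\eta>0$ and all $Q$. Then $\|J\|=O(p^{-1/2})$ over $\F_p$.
\end{lemma}

\begin{proof}
We may assume that $J\neq0$ over $\F_p$. Let $S_k(\nu)=\tr(JJ^*)^k$, computed over $\F_Q$, and write $\limsup_\nu S_k(\nu)^{1/\nu}=p^{a_k}$. Then $a_0=s$. For $k\ge1$, $S_k$ is the mean square of the kernel $JJ^*J\cdots$ with $k$ factors, so $a_k\in\Z$ by Lemma \ref{lem:int}.

Cauchy--Schwarz gives $S_k^2\le S_{k-1}S_{k+1}$. Hence the integers $a_{k+1}-a_k$ are nondecreasing. The hypothesis gives $a_k\le s-2\eta k$, so all these differences are negative. Therefore $a_k\le s-k$.

Expanding the trace writes $S_k(\nu)$ as a sum of at most $C^k$ terms $\gamma\,Q^e\#V(\F_Q)$, where $|\gamma|\le C^k$ and $V\subset\A^{O(k)}$ is defined by $O(k)$ equations of bounded degree. We use Bombieri's bound on the zeta function \cite{bombieri} (see also \cite{katz}): if $V\subset\A^j$ is defined by $t$ equations of degree at most $\Delta$, then $\#V(\F_{p^\nu})$ is a sum of at most $C_\Delta^{\,j+t}$ terms $\pm\alpha^\nu$, with signs and complex numbers $\alpha$ independent of $\nu$. After collecting terms and enlarging $C$,
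\[
S_k(\nu)=\sum_ib_i\alpha_i^\nu,\qquad\sum_i|b_i|\le C^k,
\]
with distinct $\alpha_i\ne0$ and with $b_i\ne0$. The radius of convergence of $\sum_\nu S_k(\nu)z^\nu$ shows that $\max_i|\alpha_i|=p^{a_k}$. Over $\F_p$ we obtain $\|J\|^{2k}\le S_k(1)\le C^kp^{s-k}$. Take $2k$-th roots and let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $T$ be a kernel, let $G=TT^*$, and let $p\ge C$. Suppose that either
\begin{enumerate}
\item[(i)] $T$ is a density, or
\item[(ii)] $s=2$ and $T=Q\,\mathbf 1_V$, where both projections of $V\subset\A^2\times\A^2$ have all fibers of dimension at most $1$, and $G^2$ is a density of bounded complexity.
\end{enumerate}
Then there is a density $H$ of bounded complexity such that, over $\F_p$, $\|T-H\|=O(p^{-1/2})$ and $\bar H$ has $O(1)$ distinct rows and columns.
\end{lemma}

\begin{proof}
In both cases $\|T\|=O(1)$, by bounding row and column sums. Composing a density with $T$ or $T^*$ gives a density.

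\emph{Step 1.} If $H=H_1H_2H_3$ is a composition of three densities, then $\bar H$ has $O(1)$ distinct rows, and hence $O(1)$ distinct columns, for every $Q$. The argument follows \cite{taoblog}. Row $a$ of $H$ is $H_3^*H_2^*$ applied to the bounded function $H_1(a,\cdot)$. The operator $H_2^*$ has bounded Hilbert--Schmidt norm, so only $O(\varepsilon^{-2})$ of its singular values exceed $\varepsilon$. Its image of a bounded ball is therefore covered by $O_\varepsilon(1)$ balls of radius $O(\varepsilon)$. The operator $H_3^*$ is bounded from $L^2$ to $L^\infty$. So the rows of $H$ fall into $O_\varepsilon(1)$ classes of diameter $O(\varepsilon)$ in $L^\infty$. For small $\varepsilon$ and large $p$, rows in the same class have the same rounding.

\emph{Step 2.} By Step 1, the rounding $\bar H_0$ of $H_0=G^6$ has rank at most $R=O(1)$. By Cayley--Hamilton and Newton's identities, $\bar H_0\chi_Q(\bar H_0)=0$ for a monic polynomial $\chi_Q$ of degree $R$ whose coefficients are fixed rational polynomials in the traces $\tr\bar H_0^j$, $1\le j\le R$. These traces equal $\tr H_0^j+O(Q^{-1/2})$, and $\tr H_0^j$ is a density on $\A^0$. So $\chi_Q$ is within $O(Q^{-1/2})$ of a member of a finite list of monic rational polynomials determined by the complexity.

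Multiply together the polynomials $t^6\chi(t^6)$ for $\chi$ in this list. Write the product as a constant times $t^L\psi(t)$, with $\psi(0)=1$. Then $\|G^L\psi(G)\|=O(Q^{-1/2})$ for all $Q$.

\emph{Step 3.} The kernel $J=\psi(G)T$ has bounded complexity, and $(JJ^*)^L=G^L\psi(G)^{2L}$. Hence $\|J\|=O(Q^{-1/(4L)})$, and Lemma \ref{lem:gap} gives $\|J\|=O(p^{-1/2})$ over $\F_p$. Put
\[
H=(1-\psi(G))^6\,T .
\]
Then $T-H$ is a fixed polynomial in $G$ composed with $J$, so its norm over $\F_p$ is $O(p^{-1/2})$. Since $\psi(0)=1$, we can write $H=G^2\cdot G^2\cdot G^2\psi_1(G)T$ for a polynomial $\psi_1$. This is a composition of three densities, so Step 1 applies.
\end{proof}

\section{Proof of the mixing lemma}

Non-separability enters through the following fact, due to Tao \cite{tao} and based on the derivative test of \cite{er}. We include a short proof.

\begin{lemma}\label{lem:dom}
If $f$ is non-separable and $p\ge C$, the four polynomials $f(n_i,m_j)$, $i,j\in\{1,2\}$, are algebraically independent over $\overline\F_p$.
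\end{lemma}

\begin{proof}
It suffices to show that if their Jacobian determinant vanishes identically, then $f$ is separable. For fixed $d$ this is a first-order statement about the field. By compactness it is enough to prove it over every field $K$ of characteristic zero.

We may assume that $f$ involves both variables. Put $R=\partial_nf/\partial_mf$. The determinant vanishes exactly when $R(n_1,m_1)R(n_2,m_2)=R(n_1,m_2)R(n_2,m_1)$. In that case $R=a(n)/b(m)$ for nonzero rational functions $a,b$ over $K$.

A subfield of $K(n,m)$ of transcendence degree one over $K$ that contains a nonconstant polynomial is generated by a polynomial \cite[Chapter 1, Theorems 3 and 4]{schinzel}. So the algebraic closure of $K(f)$ in $K(n,m)$ is $K(g)$ for a polynomial $g$. Then $f=F(g)$, and $F$ is a polynomial because $f$ has no poles. The form $\omega=a\,dn+b\,dm$ equals $\lambda\,dg$ for a rational function $\lambda$. It is closed, so $d\lambda\wedge dg=0$. Hence $\lambda$ is algebraic over $K(g)$, and $\lambda=\rho(g)$ with $\rho\in K(t)$.

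If $\rho$ is a polynomial, then $a(n)$ and $b(m)$ are polynomials divisible by $\rho(g)$. So $\rho$ is constant and $g=g_1(n)+g_2(m)$.

Otherwise $\rho$ has a pole $t_0\in\overline K$. Then $\omega$ has a pole along every component of $\{g=t_0\}$, so these components are lines parallel to the axes. Thus $g-t_0=g_1(n)g_2(m)$ with both factors nonconstant. Two different fibers of this shape would intersect. So $t_0$ is the only finite pole and lies in $K$, and the factors can be taken over $K$. In both cases $f$ is separable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Regard $D$ as an open subset of $\A^1$. Write $a=(n,n')$ and $b=(m,m')$, and put
\[
V_0=\{(a,b)\in D^2\times D^2:f(n,m)=f(n',m')\},\qquad \mathcal C_a=\{b:(a,b)\in V_0\}.
\]
On $V_0$, any three coordinates leave at most $d$ choices for the fourth. In particular the fibers of both projections have dimension at most $1$. Let $\mathcal I$ be the $p^2\times p^2$ indicator matrix of $V_0(\F_p)$, and let $K_x(n,n')=\langle x(n),x(n')\rangle$. The left side of \eqref{eq:mix} equals
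\begin{equation}\label{eq:coll}
p^{-3}\sum_{a,b}K_x(a)\,\mathcal I(a,b)\,K_y(b).
\end{equation}
We use the standard uniformity of quantifier elimination in algebraically closed fields: sets defined by conditions on fiber dimensions in a family of bounded complexity are constructible of bounded complexity, and finite fibers have bounded size.

\emph{Step 1: curves with common components} (compare \cite{rsz}). We show that for generic $a=(n_1,n_1')$, only finitely many $a'$ make $\mathcal C_a\cap\mathcal C_{a'}$ infinite. Let $K$ be the algebraic closure of $\F_p(a)$. If the assertion fails, some curve component $\gamma$ of $\mathcal C_a$ lies in $\mathcal C_{a'}$ for infinitely many $a'$. These $a'$ form a closed set defined over $K$, so we can choose one, $a'=(n_2,n_2')$, that is not algebraic over $K$.

Take independent generic points $(m_1,m_1')$ and $(m_2,m_2')$ of $\gamma$ over $K(a')$. The eight coordinates have transcendence degree at least $2+1+2=5$ over $\F_p$. Each coordinate of a point of $V_0$ is algebraic over the other three. This implies that $m_1,m_2$ are algebraically independent over $K(a')$. It also implies that $n_2\notin K$: otherwise $a'$ would be algebraic over $K(m_1,m_1')$, from which it is independent over $K$.

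So $n_1,n_2,m_1,m_2$ are algebraically independent. By Lemma \ref{lem:dom}, so are the four values $f(n_i,m_j)=f(n_i',m_j')$. Both the unprimed and the primed quadruple are then algebraic over these four values. The total transcendence degree is $4$, a contradiction.

It follows that the $a$ for which the assertion fails lie on a curve $Z_1$ over $\F_p$ of bounded degree.

\emph{Step 2: the main part of $\mathcal I$.} Let $V$ be the part of $V_0$ with $a\notin Z_1$, let $\mathcal I'$ be its indicator matrix, and let $T=Q\mathbf 1_V$. For $a,a''\notin Z_1$,
\[
(TT^*)^2(a,a'')=Q^{-2}\,\#\{(b,a',b'):a'\notin Z_1,\ b\in\mathcal C_a\cap\mathcal C_{a'},\ b'\in\mathcal C_{a'}\cap\mathcal C_{a''}\},
\]
and all other entries vanish. By Step 1, the set being counted has finite fibers over all but finitely many $a'$. The remaining fibers have dimension at most $2$. So the set has dimension at most $2$, and Lemma \ref{lem:reg}(ii) applies. In ordinary matrix norm it gives $\|\mathcal I'-H/p\|=O(\sqrt p)$.

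Choose a maximal nonsingular submatrix of $\bar H$, with rows $a_j$ and columns $b_i$. It has bounded size and entries from a fixed finite set, so its inverse $(c_{ij})$ is bounded. We have $\bar H(a,b)=\sum_{i,j}c_{ij}\bar H(a,b_i)\bar H(a_j,b)$. An entrywise error $O(p^{-1/2})$ in $H$ changes $H/p$ by $O(\sqrt p)$ in norm. With the densities $\phi_i(a)=H(a,b_i)$ and $\phi_j'(b)=H(a_j,b)$, we conclude that
\[
\Bigl\|\mathcal I'-\frac1p\sum_{i,j}c_{ij}\,\phi_i\,\phi_j'^{\,T}\Bigr\|=O(\sqrt p).
\]

\emph{Step 3: the remaining rows.} The part of $V_0$ with $a\in Z_1$ has dimension at most $2$. So the $b$ with infinitely many neighbors in $Z_1$ lie on a curve $Z_2$ of bounded degree. Remove from $Z_1\cup Z_2$ the $O(1)$ axis-parallel lines it contains, and let $Z$ be the set of remaining $\F_p$-points. Then $Z$ has $O(1)$ points on every axis-parallel line.

Consider a nonzero entry $(a,b)$ of $\mathcal I-\mathcal I'$ outside $Z\times Z$. Either $b\notin Z_2$, or $a$ lies on a removed line, or $b$ does. There are $O(1)$ entries of the first two kinds in each column, and $O(1)$ of the third kind in each row. Every row and column has at most $dp$ nonzero entries in total. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum, so these entries form a matrix of norm $O(\sqrt p)$. Altogether,
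\begin{equation}\label{eq:dec}
\mathcal I=\frac1p\sum_{i,j}c_{ij}\,\phi_i\,\phi_j'^{\,T}+E+S,\qquad\|E\|=O(\sqrt p),
\end{equation}
where $S$ is a $0/1$ matrix supported on $Z\times Z$.

\emph{Step 4: the partition.} Regard each $\phi_i$ and $\phi_j'$ as a kernel on $\A^1\times\A^1$ and apply Lemma \ref{lem:reg}(i). As a $p\times p$ matrix, each is the sum of a matrix of norm $O(\sqrt p)$ and a matrix with bounded entries and $O(1)$ distinct rows and columns. Let $\mathcal A$ be the common refinement of all the resulting row and column classes.

The matrix $K_x$ is positive semidefinite, with trace $p\tau_x$ and Frobenius norm $p\kappa_x$. Its sum over a product of two cells is at most $p^2\mu_x^2$ in absolute value. Hence
\[
|\langle K_x,\phi_i\rangle|\le C\bigl(p^2\mu_x^2+p^{3/2}\tau_x\bigr),
\]
and similarly for $\langle K_y,\phi'_j\rangle$. Substitute \eqref{eq:dec} into \eqref{eq:coll}. The first term is bounded by the first term on the right of \eqref{eq:mix}. The matrix $E$ contributes $O(\kappa_x\kappa_y/\sqrt p)$. Finally, $2|K_x(n,n')|\le|x(n)|^2+|x(n')|^2$ gives $\sum_{a\in Z}|K_x(a)|=O(p\tau_x)$. So $S$ contributes $O(\tau_x\tau_y/p)$, which is absorbed into the first term.
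\end{proof}

\end{document}
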